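# Discounted Optima Converge to Rotating Turnpikes

Claude

*Autonomous unpublished manuscript*

## Discount Rate Asymptotics in Strictly Concave Models on Polytopes

**Abstract:** We identify the limit of optimal plans as the discount rate vanishes in convex multisector models with arbitrary stationary shocks. Stocks lie in a polytope, every stock has a feasible successor, and returns are bounded, continuous and concave, strictly so in the initial stock. No value boundedness, productivity, reachability or mixing condition is imposed. From every initial stock, optimal plans converge in discounted mean to a single process. To any desired accuracy, this process is a function of the shocks, of the face of the polytope to which the economy is confined, and of a finite-dimensional vector that is moved each period by an orthogonal matrix. The matrices depend only on the technology and the shocks, and every stationary adapted sequence of orthogonal matrices can drive an optimal plan. Without shocks the limit is quasi-periodic, with at most $(m-1)/2$ irrational basic frequencies for $m$ goods. This bound is sharp. *Journal of Economic Literature* Classification Numbers C61, D90, O41.

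## 1. Introduction

Dutta [7] asked what discounted optima converge to as the discount rate goes to zero, and whether a patient economy behaves like an undiscounted one. His answer rests on *value boundedness*: the advantage of one initial state over another must stay bounded as discounting disappears. Turnpike theory answers the same question for convex growth models by assuming that stocks are expansible or reachable. Both hypotheses say that the economy can make up for a bad start, and both make the long run independent of the initial stock.

Many economies cannot make up for a bad start. Resources are exhausted, land is converted irreversibly, and species become extinct. The aim of this paper is to find out what convexity implies for such economies when no possibility of recovery is assumed.

There are three difficulties. First, the golden rule may be out of reach, so there is no evident candidate for the limit. Second, the date-by-date limit of discounted optimal plans can be the worst plan available (Example 1). Third, concavity is compatible with very complicated behavior. Any smooth map is an optimal policy for a sufficiently impatient planner [3], and there are models with chaotic optima at discount factors arbitrarily close to one [19].

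We nevertheless obtain a description of the limit for every model in a broad class. Shocks are stationary, stocks lie in a polytope, and the technology is convex and offers a successor to every stock. Returns are bounded, continuous and concave, and strictly concave in the initial stock. There are three main results.

**Conserved Quantities:** Theorem 1 concerns the technology alone. It says:

*There is a finite list of affine functions of the stock, the phase, which in every stochastic steady state is multiplied each period by an orthogonal matrix. On any steady state, every continuous quantity that all steady states conserve is a function of the phase and of exogenous variables.*

**Convergence to a Turnpike:** Theorem 2 is the central result. It says:

*From every initial stock, discounted and finite-horizon optimal plans converge in time-weighted mean to one and the same process. In the mean, the phase of this process is a single random vector carried along by the orthogonal matrices. The process is a mean limit of functions of exogenous variables and of this phase, Lipschitz in the phase and the same for all initial stocks.*

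A patient economy can therefore remember its initial stock forever, but in only two ways: through the face of the state space to which it is confined, and through a vector that moves rigidly. Every long-run average or catching-up optimal plan follows the same turnpike.

**Which Turnpikes Occur:** Theorem 3 shows that the description cannot be simplified:

*Every stationary adapted sequence of orthogonal matrices, together with any smooth function of the vector it rotates, describes the unique optimal plan of some model in the class.*

We give two applications. With ergodic shocks and free disposal, an occasional surplus of all goods eliminates the phase and yields a common stationary turnpike for all interior stocks (Proposition 2). Without shocks, the turnpike is a cycle when there are at most two goods, while three goods already allow an irrational rotation (Proposition 3).

The related literature falls into three groups. The first follows Dutta in bounding relative values. Schäl [24] and Feinberg, Kasyanov and Zadoianchuk [10] weaken the bounds, but the long-run value remains independent of the state. Renault [21], Renault and Venel [22] and Venel and Ziliotto [29] allow state-dependent values under nonexpansiveness or equicontinuity conditions. They study values and nearly optimal strategies rather than the form of optimal paths. We borrow from [22] and [29] the comparison of a superharmonic function with invariant measures, and from [29] the use of the ergodic theorem in that comparison.

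The second group is turnpike theory: Gale [12], Scheinkman [25] and McKenzie [17, 18], and under stationary shocks Evstigneev [8] and Arkin and Evstigneev [1]. These works assume some form of expansibility or reachability, and often obtain stronger modes of convergence than ours. Linear oscillations appear in McKenzie's analysis of the von Neumann facet [16, 18]. There they reflect a lack of strict concavity, whereas here they are strictly optimal.

The third group is the recent control literature, surveyed in [27]. Pighin and Sakamoto [20] relax stabilizability in linear-quadratic problems. Closest in aim are Sun and Yuan [26]. For deterministic, unconstrained linear dynamics without controllability, they determine which initial states have a constant turnpike and prove exponential convergence from those states. They use Kalman's decomposition [14] of the given linear system. Our phase is modelled on that decomposition, but our technology is nonlinear, constrained and random, and the linear structure has to be extracted from its steady states. We know of no earlier description of the limit for general convex technologies without a reachability assumption.

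Section 2 presents the model. Sections 3, 4 and 5 state the three theorems. Section 6 contains applications, Section 7 examples and Section 8 conclusions. The proofs are collected in Section 9.

## 2. The Convex Dynamic Programming Problem

### 2.1. Technology and Returns

The shocks $(z_t)_{t\in\mathbb Z}$ form a stationary process with values in a Polish space. Let $(\Omega,\mathcal F,P)$ be its path space, $\theta$ the shift, and $\mathcal F_t$ the completed $\sigma$-field generated by the shocks up to date $t$. Ergodicity is not assumed.

**(A1)** The state space $S\subset\mathbb R^m$, $m\ge1$, is a compact convex polytope with non-empty interior. The technology $T(\omega)$ is a closed convex subset of $S\times S$ whose graph is $\mathcal F_0\otimes$Borel measurable. For every $x\in S$ there is $y$ with $(x,y)\in T(\omega)$.

**(A2)** The return $u(\omega,\cdot):T(\omega)\to[0,1]$ is continuous and concave, and $u$ is $\mathcal F_0\otimes$Borel measurable.

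**(A3)** The concavity inequality is strict between $(x,y)$ and $(x',y')$ whenever $x\ne x'$.

A *plan* from $s\in S$ is a sequence of $\mathcal F_t$-measurable stocks $x_t$ with $x_0=s$ and $(x_{t-1},x_t)\in T(\theta^t\omega)$ a.s. Its return at date $t\ge1$ is $r_t=u(\theta^t\omega,x_{t-1},x_t)$.

This is the usual reduced form of a stochastic multisector model. For instance, the Brock–Mirman model [4] has $T=\{0\le y\le f(x,z_0)\}$, with return equal to the utility of $f(x,z_0)-y$. It satisfies (A3) if $f$ is strictly concave in $x$ and utility is strictly increasing and concave. Compared with [7], we allow more general shocks but require convex primitives.

### 2.2. Criteria and Convergence

An *evaluation* is a non-increasing sequence of weights $\lambda=(\lambda_t)_{t\ge1}$ that sum to one. Put

$$U_\lambda(x)=\sum_t\lambda_tEr_t,\qquad v_\lambda(s)=\sup\{U_\lambda(x):x\text{ is a plan from }s\}.$$

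Discounting is the case $\lambda_t=(1-\delta)\delta^{t-1}$, and horizon $N$ is the case $\lambda_t=1/N$ for $t\le N$. We then use the subscripts $\delta$ and $N$.

A sequence of evaluations $\lambda^n$ is *patient* if $\lambda_1^n\to0$. A sequence of pairs $(\lambda^n,x^n)$ is *asymptotically optimal from $s$* if $\lambda^n$ is patient, each $x^n$ is a plan from $s$, and $v_{\lambda^n}(s)-U_{\lambda^n}(x^n)\to0$.

A plan is *long-run average optimal* if it maximizes $\liminf_NU_N$. It is *catching-up optimal* if $\liminf_NN[U_N(x)-U_N(x')]\ge0$ for every plan $x'$ from the same stock. The second property implies the first.

Distances between vector-valued processes are measured by

$$\Delta_\lambda(a,b)=\sum_t\lambda_tE\min(1,|a_t-b_t|),\qquad \Delta(a,b)=\limsup_N\Delta_N(a,b).$$

Both satisfy the triangle inequality. For processes in $S$, the truncation at one does not affect convergence.

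Every evaluation is a mixture of finite-horizon averages, with weights $N(\lambda_N-\lambda_{N+1})$. Hence, if $\lambda^n$ is patient and $\bar a_N$ denotes the averages of a bounded real sequence,

$$\liminf_N\bar a_N\le\liminf_n\sum_t\lambda^n_ta_t\le\limsup_n\sum_t\lambda^n_ta_t\le\limsup_N\bar a_N.\tag{1}$$

## 3. The Conserved Quantities of a Convex Technology

We first keep track of which goods can still be produced. Let $\mathfrak F$ be the finite set of non-empty faces of $S$, including $S$ itself, and write ri for relative interior. For $\Phi\in\mathfrak F$, let $\sigma(\omega)\Phi$ be the smallest face containing all $T(\omega)$-successors of points of $\Phi$. An *environment* is a pair $e=(\omega,\Phi)$. It evolves exogenously, by

$$\Theta(\omega,\Phi)=(\theta\omega,\sigma(\theta\omega)\Phi).$$

Given $s$, let $\Phi_0$ be the face with $s\in\operatorname{ri}\Phi_0$, and put $e_t=(\theta^t\omega,\Phi_t)=\Theta^t(\omega,\Phi_0)$. Every plan from $s$ has $x_t\in\Phi_t$. If $s$ is interior and interior stocks can always be kept interior, then $\Phi_t=S$ and the environment reduces to the shocks.

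A function of $e$ is *adapted* if it is $\mathcal F_0$-measurable for each $\Phi$, jointly with any further Euclidean arguments.

Define

$$\mathcal R_n(\omega)=\sigma(\omega)\sigma(\theta^{-1}\omega)\cdots\sigma(\theta^{1-n}\omega)\mathfrak F,\qquad\mathcal R(\omega)=\bigcap_n\mathcal R_n(\omega).$$

The *recurrent environments* form the set $\hat\Omega=\{(\omega,\Phi):\Phi\in\mathcal R(\omega)\}$. Give it the finite measure $\hat P=P\otimes$ counting measure. By Lemma 1 below, $\Theta$ is an invertible measure-preserving map of $\hat\Omega$, and $e_t$ eventually enters $\hat\Omega$. For $e\in\hat\Omega$ write $e^-=(\theta^{-1}\omega,\Phi^-)$ for its predecessor in $\hat\Omega$.

A *steady state* is an adapted family $\mu=(\mu_e)_{e\in\hat\Omega}$ of measures of mass at most one such that, for a.e. $e$:

- $\mu_e$ is carried by $T(\omega)\cap(\Phi^-\times\Phi)$;
- the first marginal of $\mu_e$ equals the second marginal of $\mu_{e^-}$.

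The second marginal of $\mu_e$ is denoted $\nu_e$. We write $\int g\,d\mu=\iint g(e,x,y)\,\mu_e(dx,dy)\,\hat P(de)$. Steady states include stationary programs, cycles, and the invariant distributions of chaotic or randomized policies.

An *invariant* is an adapted function $w(e,y)$, continuous in $y\in\Phi$, such that $w(e^-,x)=w(e,y)$ holds $\mu$-a.e. for every steady state $\mu$.

**Theorem 1:** *Under (A1) there are adapted affine maps $L(e):\mathbb R^m\to\mathbb R^m$ and adapted orthogonal matrices $O(e)$ such that, for every steady state $\mu$:*

*(i) $L(e)y=O(e)L(e^-)x$ holds $\mu$-a.e.*

*(ii) If $w$ is an invariant, then for a.e. $e$ we have $w(e,y)=w(e,y')$ whenever $y,y'$ lie in the convex hull of $\operatorname{supp}\nu_e$ and $L(e)y=L(e)y'$.*

From now on $L$ and $O$ are the maps constructed in the proof. We call $L(e)y$ the *phase* of the stock $y$, and write $O_t=O(e_t)\cdots O(e_1)$.

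In the cake-eating problem, steady states leave the cake untouched. The phase is then the size of the cake, up to normalization, and $O=1$. As this example shows, a plan may change its phase. What it cannot do is change it in a way that can be repeated indefinitely.

## 4. Convergence to the Turnpike

We begin with values, for which strict concavity is not needed.

**Proposition 1:** *Under (A1) and (A2), for every $s$ there is a number $v(s)$ such that $v_{\lambda^n}(s)\to v(s)$ along every patient sequence. For each $\varepsilon>0$ some plan from $s$ satisfies $E\liminf_N\frac1N\sum_{t\le N}r_t\ge v(s)-\varepsilon$.*

So $v(s)$ is both the upper and the lower long-run average value. It may depend on $s$.

Call $F(e,\zeta)\in S$ a *rule* if it is adapted and is Lipschitz in $\zeta\in\mathbb R^m$, with a constant independent of $e$.

**Theorem 2:** *Assume (A1)–(A3). There are rules $F_1,F_2,\dots$ with the following property. For every $s\in S$ there are an $S$-valued process $x^*$ and a random vector $\xi$ in $\mathbb R^m$ such that:*

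*(i) $\Delta_{\lambda^n}(x^n,x^*)\to0$ for every sequence $(\lambda^n,x^n)$ that is asymptotically optimal from $s$. In particular, discounted optimal plans $x^\delta$ satisfy*

$$\lim_{\delta\uparrow1}\,(1-\delta)\sum_{t\ge1}\delta^{t-1}E|x^\delta_t-x^*_t|=0.$$

*(ii) $\Delta\big(L(e_t)x^*_t,\;O_t\xi\big)=0$.*

*(iii) $\Delta\big(x^*_t,\;F_j(e_t,O_t\xi)\big)\le2^{-j}$ for every $j$.*

We call $x^*$ the *turnpike* from $s$. It is unique up to $\Delta$-distance zero.

The theorem separates the roles of technology, preferences and history. The technology and the shocks determine $L$ and $O$. Preferences then determine the rules, which act as a family of golden rules indexed by the phase. The initial stock enters only through $\Phi_0$ and $\xi$. In the language of ergodic theory [11], the turnpike is driven by an isometric extension of the environment.

The vector $\xi$ may depend on the whole sequence of shocks, because early luck can have permanent effects. The turnpike itself need not be feasible from $s$. It can, however, be approached arbitrarily closely, and every good undiscounted plan does approach it.

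**Corollary 1:** *Assume (A1)–(A3). For every $\varepsilon>0$ there is $\eta>0$ such that any plan $x$ from $s$ with $\liminf_NU_N(x)\ge v(s)-\eta$ has $\Delta(x,x^*)\le\varepsilon$. If $x$ is long-run average or catching-up optimal, then $\Delta(x,x^*)=0$ and $\Delta_\delta(x^\delta,x)\to0$ as $\delta\uparrow1$.*

Dutta asked whether behavior under a catching-up optimum is close to behavior under discounted optima. For this class of models and this mode of convergence the answer is yes, without value boundedness or his stronger condition of value finiteness.

## 5. Which Turnpikes Occur

Strict concavity penalizes fluctuations, so one might expect a patient planner to remove any rotation. But removing it may require a permanent loss of resources.

**Theorem 3:** *Let $R(\omega)$ be an $\mathcal F_0$-measurable orthogonal $d\times d$ matrix, let $R_t=R(\theta^t\omega)\cdots R(\theta\omega)$, and let $\zeta\in\mathbb R^d$. Let $G(\omega,\cdot):\mathbb R^d\to[0,1]^k$, $k\ge0$, be $\mathcal F_0$-measurable and twice continuously differentiable, with first and second derivatives bounded uniformly in $\omega$. Then there are a model with $d+1+k$ goods satisfying (A1)–(A3), and an interior initial stock, from which the unique optimal plan for every $\delta\in(0,1)$ is, in suitable affine coordinates,*

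$$x_t=\big(R_t\zeta,\;1,\;G(\theta^t\omega,R_t\zeta)\big),\qquad t\ge1.$$

For $k=0$, the technology constructed in the proof has constant returns and free disposal.

## 6. Applications and Discussion

### 6.1. Economies with an Occasional Surplus

The classical turnpike is the case in which the phase is absent. A weak productivity condition ensures this. *Free disposal* means that $(x,y)\in T(\omega)$, $x\le x'\in S$ and $0\le y'\le y$ imply $(x',y')\in T(\omega)$.

**Proposition 2:** *Assume (A1)–(A3), ergodic shocks, $S=[0,b]^m$ and free disposal. Suppose there are $\mathcal F_0$-measurable stocks $k\le k'$ such that $(k(\theta^{-1}\omega),k'(\omega))\in T(\omega)$ a.s., and $k'$ exceeds $k$ in every coordinate with positive probability. Then one feasible stationary program $k^*(\theta^t\omega)$ is the turnpike from every interior stock, and $v$ is constant on the interior of $S$.*

The surplus may be small and rare. No bound on the time between surpluses is required.

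### 6.2. Deterministic Economies

**Proposition 3:** *Assume (A1)–(A3) and no shocks. For each $s$ there are an integer $q\ge1$ and real numbers $\alpha_1,\dots,\alpha_r$, independent of $u$, with*

$$r\le(m-1)/2,$$

*such that the following holds. For every $\varepsilon>0$, some trigonometric polynomial $p$, whose frequencies are integer combinations of $2\pi/q,\alpha_1,\dots,\alpha_r$, satisfies $\limsup_N\frac1N\sum_{t\le N}|x^*_t-p(t)|\le\varepsilon$.*

*If $m\le2$ the turnpike can be taken to be periodic. For every $m$ there is a model that requires $r=\lfloor(m-1)/2\rfloor$.*

The turnpike is thus quasi-periodic in the sense of Besicovitch [2]. This is consistent with [19], where the model changes with the discount factor. In a fixed model, whatever part of the optimal path is not quasi-periodic vanishes in discounted mean as $\delta\uparrow1$.

## 7. Three Examples

All three examples are deterministic. The first explains our choice of convergence, and the other two concern the assumptions.

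**Example 1:** *The date-by-date limit can be the worst plan.* Let $S=\{(a,b)\ge0:a+b\le1\}$. An amount $c\in[0,a]$ of a resource is converted into capital, so that $a'=a-c$ and $0\le b'\le b+c-c^2/2$. Let $u=1-\frac12[a^2+(1-b)^2]$ and $s=(1,0)$.

Converting $1/n$ in each of $n$ periods leads to $(0,1-\frac1{2n})$. Hence $v(s)=1$ and the turnpike is the point $(0,1)$. A conversion of size $c$ at any fixed date bounds all later returns by $1-c^4/8$. The discounted optimal conversion at each date therefore tends to zero. The date-by-date limit stays at $(1,0)$ and earns nothing. No long-run average optimal plan exists, and value boundedness fails because $v(0,0)=1/2$.

**Example 2:** *The polytope cannot be replaced by an arbitrary compact convex set.* Let $S=\{(a,b,c):a^2\le b\le1,\ 0\le c\le1\}$ and let $I$ be any set of non-negative integers. The function

$$\varphi(a,b)=\sup\big(\{0\}\cup\{2^{n+1}a-4^nb:n\in I\}\big)$$

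is convex, lower semicontinuous and at most one on $S$. Let $a'=a/2$, $b'=b/4$ and $0\le c'\le1-\varphi(a,b)$. Take $u=c-(a^2+b^2+c^2)/4$, rescaled into $[0,1]$.

From the interior stock $(\frac34,\frac34,\frac12)$, the optimal plan has $c_{t+1}=1/4$ if $t\in I$, and $c_{t+1}\ge7/16$ otherwise. It can therefore encode any binary sequence. If $I$ consists of alternate blocks of rapidly growing length, the plan is not quasi-periodic and $v_\delta$ does not converge.

**Example 3:** *(A3) cannot be dropped.* In the cake-eating problem on $[0,1]$ with $u=\sqrt{x-y}$ and $s=1$, the optimal plan is $x_t^\delta=\delta^{2t}$. Since $\Delta_{\delta^2}\le2\Delta_\delta$, a common limit would force $\Delta_{\delta^2}(x^\delta,x^{\delta^2})\to0$. That distance tends to $1/6$.

## 8. Conclusions

In strictly concave models on a polytope, discounted optimal plans converge in mean whether or not the economy can recover from a bad start. The limit is the same under discounting, long finite horizons and the undiscounted criteria. It is driven by the environment and by a phase that moves orthogonally. Productivity assumptions are not needed for convergence; their role is to eliminate the phase.

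The theorem gives no rate of convergence. As Example 1 shows, it also cannot be strengthened to assert that undiscounted optima exist, or that date-by-date limits are optimal.

## 9. Proofs

### 9.1. Preliminaries

We use three standard facts.

**(F1)** A linear map sends the relative interior of a convex set onto the relative interior of its image. A bounded concave function on the relative interior of a polytope has a unique continuous concave extension to the polytope. See [13] and [23, Theorems 6.6 and 10.3].

**(F2)** Let $\mathcal Y$ be the set of probability measures on $(\Omega,\mathcal F_0)\times\mathfrak F\times S\times S$ with first marginal $P$. Give it the weakest topology in which $\int g\,d\mu$ is continuous for every bounded adapted $g$ that is continuous in $(x,y)$. Then $\mathcal Y$ is compact and metrizable. The integral is upper semicontinuous if $g$ is only upper semicontinuous in $(x,y)$. See [28]. This applies to $u$, extended by zero outside $T(\omega)$.

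**(F3)** Let $f(\mu,F)$ be continuous and affine in $\mu$ on a non-empty compact convex set, and convex in $F$ on a convex set. Then $\inf_F\max_\mu f=\max_\mu\inf_Ff$. See [9].

Our $\sigma$-fields are complete, so the selections and extrema below are measurable by the selection and projection theorems [5, Chapter III]. Null sets are discarded along whole orbits.

**Lemma 1:** *(a) $\Theta$ is a $\hat P$-preserving bijection of $\hat\Omega$, and $e\mapsto g(e^-)$ is adapted whenever $g$ is.*

*(b) $P(e_t\in\hat\Omega)\to1$.*

*(c) Every $a\in\operatorname{ri}\Phi$ has a $T(\omega)$-successor in $\operatorname{ri}\sigma(\omega)\Phi$.*

*Proof:* The finite sets $\mathcal R_n(\omega)$ decrease, so they are eventually constant. Hence $\sigma(\theta\omega)$ maps $\mathcal R(\omega)$ onto $\mathcal R(\theta\omega)$. The two sets have the same expected cardinality, so this map is a.s. bijective. The face $\Phi^-$ is determined by $\Phi$, $\sigma(\omega)$ and $\mathcal R(\theta^{-1}\omega)$, so it is adapted. This proves (a).

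Part (b) follows from $\Phi_t\in\mathcal R_t(\theta^t\omega)$ and $P(\mathcal R_t=\mathcal R)\to1$.

For (c), use (F1) to choose $(a,a')$ in the relative interior of $T(\omega)\cap(\Phi\times S)$. Then $a'$ is relatively interior to the set of successors of $\Phi$. Any face containing $a'$ contains that whole set, so $a'\in\operatorname{ri}\sigma(\omega)\Phi$. ∎

### 9.2. Conserved Quantities

**Lemma 2:** *There is a steady state $\mu^*$ such that, with $A(e)$ the affine hull of $\operatorname{supp}\mu^*_e$, every steady state satisfies $\operatorname{supp}\mu_e\subset A(e)$ a.e.*

*Proof:* The zero family is a steady state, and countable mixtures of steady states are steady states. Consider the $\hat P$-integral of the dimension of the affine hull of $\operatorname{supp}\mu_e$, with $\dim\emptyset=-1$. Take a sequence $\mu^j$ approaching its supremum. Then $\mu^*=\sum_j2^{-j}\mu^j$ attains the supremum. For any $\mu$, the hull associated with $(\mu+\mu^*)/2$ contains $A(e)$ and has no larger integrated dimension. It therefore equals $A(e)$ a.e. ∎

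*Proof of Theorem 1(i):* The mass $|\mu_e|$ of a steady state is $\Theta$-invariant. So $\Omega^*=\{e:\mu_e^*\ne0\}$ is an invariant set, on which we normalize $\mu^*_e$ to a probability. Outside $\Omega^*$ all steady states vanish, and we set $L=0$ and $O=I$. We do the same for non-recurrent environments.

For $e\in\Omega^*$, let $c(e)$ be the mean of $\nu^*_e$, and let $c(e)+V(e)$ be the affine hull of its support. The linear space

$$\Lambda(e)=A(e)-(c(e^-),c(e))$$

projects onto $V(e^-)$ and onto $V(e)$. Define adapted subspaces of $V(e)$ by

$$H_0(e)=\{0\},\qquad H_{n+1}(e)=\{b:(a,b)\in\Lambda(e)\text{ for some }a\in H_n(e^-)\}.$$

By induction they increase with $n$. Their union $H(e)$ is the image of $H(e^-)$ under the relation $\Lambda(e)$. Hence $\Lambda(e)$ induces a well-defined linear surjection

$$V(e^-)/H(e^-)\longrightarrow V(e)/H(e).\tag{2}$$

Let $d(e)=\dim V(e)/H(e)$. Then $d(e)\le d(e^-)$, and both sides have the same $\hat P$-integral. So $d$ is invariant and (2) is a bijection.

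Let $B(e):\mathbb R^m\to\mathbb R^{d(e)}$ be the orthogonal projection onto $V(e)\cap H(e)^\perp$, written in an adapted orthonormal basis. The covariance matrix $C(e)$ of $B(e)y$ under $\nu_e^*$ is positive definite. Put

$$L(e)y=C(e)^{-1/2}B(e)(y-c(e)).$$

Two points of $c(e)+V(e)$ have the same phase exactly when their difference lies in $H(e)$.

By (2) there is an invertible matrix $O(e)$ with $L(e)y=O(e)L(e^-)x$ on $A(e)$. Under $\mu_e^*$, both $L(e)y$ and $L(e^-)x$ have identity covariance. Therefore $O(e)$ is orthogonal. Finally, pad $L$ with zero coordinates and $O$ with an identity block to reach dimension $m$. Lemma 2 now gives (i).

*Proof of Theorem 1(ii):* On $\Omega^*$ let $\mu'$ be $\mu+\mu^*$, normalized to mass one. Let $M(e)$ and $K(e)$ be the convex hulls of $\operatorname{supp}\mu'_e$ and $\operatorname{supp}\nu'_e$. Then $M(e)$ has affine hull $A(e)$, and its two projections are $K(e^-)$ and $K(e)$.

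The law of the average of $j$ independent draws from $\mu_e'$ is again a steady state, because the technology is convex. The supports of these laws, $j\ge1$, have dense union in $M(e)$. Since $w$ is an invariant and is continuous, for a.e. $e$,

$$w(e^-,x)=w(e,y)\quad\text{for all }(x,y)\in M(e).\tag{3}$$

We show by induction on $n$ that $w(e,\cdot)$ is constant on $\operatorname{ri}K(e)$ in the directions of $H_n(e)$. This is trivial for $n=0$. Let $y\in\operatorname{ri}K(e)$ and $b\in H_{n+1}(e)$. Choose $a\in H_n(e^-)$ with $(a,b)\in\Lambda(e)$. By (F1) there is $x$ with $(x,y)\in\operatorname{ri}M(e)$, and then $x\in\operatorname{ri}K(e^-)$. For small $|h|$ the point $(x+ha,y+hb)$ also lies in $\operatorname{ri}M(e)$. By (3) and the induction hypothesis,

$$w(e,y+hb)=w(e^-,x+ha)=w(e^-,x)=w(e,y).$$

Thus $w(e,\cdot)$ is locally constant, hence constant, on each segment of $\operatorname{ri}K(e)$ parallel to $b$.

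It follows that points of $\operatorname{ri}K(e)$ with the same phase have the same value of $w$. For arbitrary $y,y'\in K(e)$ with the same phase, move both a fraction $\varepsilon$ toward one point of $\operatorname{ri}K(e)$ and let $\varepsilon\downarrow0$. ∎

### 9.3. The Long-Run Value

We introduce an auxiliary criterion that penalizes any lasting drift of the phase. The penalty will turn out to cost nothing.

Fix a face $\Phi$ and put $e_0=(\omega,\Phi)$. A *start* is an $\mathcal F_0$-measurable stock $X\in\Phi$, and plans from $X$ are defined as before. Let $\rho(e)=1/(1+\max_{y\in S}|L(e)y|)$. For a plan $x$ define

$$\Gamma(x)=\inf_{\zeta\in\mathbb R^m}\ \limsup_N\frac1N\sum_{t\le N}\rho(e_t)\,|L(e_t)x_t-O_t\zeta|,$$

$$J(x)=\liminf_N\frac1N\sum_{t\le N}r_t-\Gamma(x).$$

The infimum may be restricted to rational $\zeta$. We have $0\le\Gamma\le1$, so $|J|\le1$. For each $\omega$, $J$ is concave in the path, since $\Gamma$ is a partial infimum of a jointly convex function. Also, $J$ is unchanged if the first period is deleted and $e_0$ is replaced by $e_1$.

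Let $W(\Phi,X)$ be the essential supremum of $E[J(x)\mid\mathcal F_0]$ over plans from $X$.

**Lemma 3:** *There is an adapted function $w(e,y)\in[-1,1]$, continuous and concave in $y\in\Phi$, such that:*

*(a) $W(\Phi,X)\le w(e_0,X)$, with equality if $X\in\operatorname{ri}\Phi$ a.s.;*

*(b) $w(e_t,x_t)$ is a supermartingale along every plan.*

*Proof:* Plans can be mixed with $\mathcal F_0$-measurable weights, and pasted along countable $\mathcal F_0$-partitions. Hence for each $\varepsilon>0$ some plan from $X$ has $E[J\mid\mathcal F_0]\ge W(\Phi,X)-\varepsilon$ a.s. It also follows that $W(\Phi,\cdot)$ is concave with respect to $\mathcal F_0$-measurable weights.

Consider the event on which two starts $X,X'$ are both at distance at least $h$ from the relative boundary of $\Phi$. We can write $X=(1-\alpha)X'+\alpha Y$, where $Y$ is a start and $\alpha\le|X-X'|/h$ on that event. By concavity and symmetry, on the same event,

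$$|W(\Phi,X)-W(\Phi,X')|\le2|X-X'|/h.\tag{4}$$

Choose versions of $W(\Phi,y)$ for $y$ in a countable dense subset of $\operatorname{ri}\Phi$ that is closed under midpoints. Outside one null set they are locally Lipschitz and midpoint concave in $y$. They therefore extend to a concave function on $\operatorname{ri}\Phi$, and by (F1) to a continuous concave function $w(\omega,\Phi,\cdot)$ on $\Phi$. Inequality (4) gives the equality in (a). For a general start and $a\in\operatorname{ri}\Phi$,

$$w(e_0,(1-\varepsilon)X+\varepsilon a)\ge(1-\varepsilon)W(\Phi,X)-\varepsilon.$$

Letting $\varepsilon\downarrow0$ completes (a).

For (b), suppose first that $x_0\in\operatorname{ri}\Phi$ and $x_1\in\operatorname{ri}\Phi_1$. On each event $\{\Phi_1=\Psi\}$, continue from $x_1$ with the shift of an $\varepsilon$-optimal plan for the face $\Psi$. The resulting plan has $E[J\mid\mathcal F_1]\ge w(e_1,x_1)-\varepsilon$. Hence

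$$w(e_0,x_0)\ge E[w(e_1,x_1)\mid\mathcal F_0].\tag{5}$$

In general, fix $a\in\operatorname{ri}\Phi$ and use Lemma 1(c) to select an $\mathcal F_1$-measurable successor $a'\in\operatorname{ri}\Phi_1$. Apply (5) to $(1-\varepsilon)(x_0,x_1)+\varepsilon(a,a')$ and let $\varepsilon\downarrow0$. Later dates follow by stationarity, treating each value of $\Phi_t$ separately. ∎

Extend $w(e,\cdot)$ continuously to $S$ by composing it with the nearest-point projection onto $\Phi$. Below, $\int w\,d\mu$ means $\int w(e,y)\,d\mu$.

**Lemma 4:** *The function $w$ is an invariant, and $\int u\,d\mu\le\int w\,d\mu$ for every steady state $\mu$.*

*Proof:* Let $\chi=(\chi_t)_{t\ge0}$ be independent uniform variables, independent of the shocks. For $e=e_0$ with $\mu_e\ne0$, use $\chi_0$ to draw $y_0$ from $\nu_e/|\mu_e|$. Then use $\chi_t$ to draw $y_t$ from the conditional law of $y$ given $x=y_{t-1}$ under $\mu_{e_t}$.

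Under the finite measure $\tilde P=|\mu_e|\hat P(de)\,d\chi$, the sequence $(e_t,y_{t-1},y_t)$ is stationary with marginal $\mu$. By Fubini's theorem, for each $\Phi$ and a.e. $\chi$, the sequence $y$ agrees with a plan on the $\mathcal F_0$-event $\{\mu_{(\omega,\Phi)}\ne0\}$.

Put $w_t=w(e_t,y_t)$. Lemma 3(b) gives $\tilde E[w_1\mid\mathcal F_0,\Phi,\chi]\le w_0$. The variables $w_0$ and $w_1$ have the same law, so equality holds. Consequently

$$\int(w_1-w_0)^2\,d\tilde P=\int w_1^2\,d\tilde P-\int w_0^2\,d\tilde P=0.$$

Thus $w$ is an invariant.

By Theorem 1(i), $L(e_t)y_t=O_tL(e_0)y_0$, so $\Gamma(y)=0$. Birkhoff's ergodic theorem and Lemma 3(a) now give

$$\int u\,d\mu=\int J(y)\,d\tilde P\le\int w_0\,d\tilde P=\int w\,d\mu.\qquad∎$$

The *occupation measure* of $(\lambda,x)$ is the element of $\mathcal Y$ that integrates an adapted $g$ to $\sum_t\lambda_tEg(e_t,x_{t-1},x_t)$. Let $\mathcal M$ be the set of steady states that belong to $\mathcal Y$.

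**Lemma 5:** *$\mathcal M$ is compact and convex. It contains every limit of occupation measures of plans from $s$ along a patient sequence.*

*Proof:* For bounded adapted $a(e)$, put $\bar a(\omega,\Phi)=E[a(\Theta(\cdot,\Phi))\mid\mathcal F_0]$. We claim that $\mu\in\mathcal Y$ is a steady state exactly when

$$\mu\{e\in\hat\Omega,\ (x,y)\in T(\omega)\cap(\Phi^-\times\Phi)\}=1\tag{6}$$

and, for all such $a$ and all continuous $\varphi$ on $S$,

$$\int a(e)\varphi(x)\,d\mu=\int\bar a(e)\varphi(y)\,d\mu.\tag{7}$$

Indeed, given (6), the right side of (7) equals

$$\int a(\Theta e)\,\nu_e(\varphi)\,d\hat P=\int a(e)\,\nu_{e^-}(\varphi)\,d\hat P,$$

because $\nu_e$ is adapted and $\hat P$ is invariant. Since $\nu_{e^-}$ is also adapted, (7) is equivalent to the condition on marginals. By (F2), conditions (6) and (7) define a closed convex set.

The triple $(e_t,x_{t-1},x_t)$ lies in the set in (6) whenever $e_{t-1}\in\hat\Omega$. So limits of occupation measures satisfy (6), by Lemma 1(b) and (F2). Moreover,

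$$E\,a(e_t)\varphi(x_{t-1})=E\,\bar a(e_{t-1})\varphi(x_{t-1}).$$

For an occupation measure, the two sides of (7) therefore differ by at most $2\lambda_1\|a\|_\infty\|\varphi\|_\infty$. This vanishes in the limit. ∎

*Proof of Proposition 1:* Define $v(s)=Ew(e_0,s)$. Since $s\in\operatorname{ri}\Phi_0$, Lemma 3(a) gives

$$v(s)=\sup_xEJ(x).\tag{8}$$

As $\Gamma\ge0$, this proves the second assertion. With (1) and Fatou's lemma, it also gives $\liminf_nv_{\lambda^n}(s)\ge v(s)$.

Conversely, take an asymptotically optimal sequence, and any subsequence along which its occupation measures converge, say to $\mu$. By (F2) and Lemmas 5, 4 and 3(b),

$$\limsup_nU_{\lambda^n}(x^n)\le\int u\,d\mu\le\int w\,d\mu=\lim_n\sum_t\lambda_t^nEw(e_t,x_t^n)\le v(s).\tag{9}$$

Since $\mathcal Y$ is compact, $v_{\lambda^n}(s)\to v(s)$. ∎

Equality therefore holds throughout (9). So every limit of occupation measures of an asymptotically optimal sequence, from any $s$, lies in

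$$\mathcal G=\Big\{\mu\in\mathcal M:\int u\,d\mu\ge\int w\,d\mu\Big\}.$$

This set is non-empty, compact and convex.

### 9.4. Convergence to the Turnpike

Assume (A3) from now on. We first show that on $\mathcal G$ the environment and the phase determine the stock.

**Lemma 6:** *There are rules $F_j$ such that $\int|y-F_j(e,L(e)y)|\,d\mu\le2^{-j}$ for all $\mu\in\mathcal G$.*

*Proof:* Fix $\mu\in\mathcal G$. Let $Y(e,\zeta)$ be an adapted version of the conditional mean of $y$ under $\nu_e$, given $L(e)y=\zeta$. By Theorem 1(i), $L(e^-)x$ and $L(e)y$ generate the same $\sigma$-field under $\mu_e$, up to null sets. The pair

$$\big(Y(e^-,L(e^-)x),\ Y(e,L(e)y)\big)$$

is thus the conditional mean of $(x,y)$ given that $\sigma$-field. Let $\mu^\flat_e$ be its law under $\mu_e$. The pair is feasible by convexity, and the marginals match by construction. So $\mu^\flat$ is a steady state.

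Almost surely, $Y(e,L(e)y)$ lies in the convex hull of $\operatorname{supp}\nu_e$. It has the same phase as $y$, because $L(e)$ is affine. Theorem 1(ii) and Lemma 4 give

$$\int u\,d\mu^\flat\le\int w\,d\mu^\flat=\int w\,d\mu\le\int u\,d\mu.$$

Jensen's inequality gives the reverse inequality, and by (A3) it is strict unless $x=Y(e^-,L(e^-)x)$ a.e. Therefore this identity holds. By the condition on marginals, $y=Y(e,L(e)y)$ holds $\mu$-a.e.

Finite sums of products of adapted indicators and bounded Lipschitz functions of $\zeta$ are dense in $L^1$ of the law of $(e,L(e)y)$. Composing such a sum with the nearest-point projection onto $S$ yields a rule and does not increase the error. Hence

$$\inf_F\int|y-F(e,L(e)y)|\,d\mu=0\qquad\text{for each }\mu\in\mathcal G,$$

where $F$ ranges over the convex set of rules. The integral is convex in $F$, and is continuous and affine in $\mu$. Now apply (F3). ∎

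Next is a familiar midpoint argument: nearly optimal plans are close to each other.

**Lemma 7:** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For any evaluation $\lambda$, any two plans from $s$ with $U_\lambda\ge v_\lambda(s)-\eta$ satisfy $\Delta_\lambda(x,x')\le\varepsilon+\lambda_1$.*

*Proof:* Consider pairs of points of $T(\omega)$ whose first coordinates are at least $\varepsilon/3$ apart. Let $\gamma(\omega)$ be the least excess of the return at the midpoint over the average of the two returns, with $\gamma=1$ if there is no such pair. By compactness, (A2) and (A3), $\gamma>0$. Choose $h>0$ with $P(\gamma<h)\le\varepsilon/3$, and put $\eta=h\varepsilon/3$.

The plan $(x+x')/2$ earns at most $v_\lambda(s)$. Hence

$$\sum_t\lambda_tP(|x_{t-1}-x'_{t-1}|\ge\varepsilon/3)\le P(\gamma<h)+\eta/h\le2\varepsilon/3.$$

It follows that $\sum_t\lambda_tE\min(1,|x_{t-1}-x'_{t-1}|)\le\varepsilon$. Shifting the date by one adds at most $\lambda_1$. ∎

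Lemma 6 still allows the phase to drift slowly, as the cake does in Example 3. The penalty $\Gamma$ lets us exclude this.

**Lemma 8:** *For each $s$ there is a random vector $\xi$ such that $\Delta_{\lambda^n}(L(e_t)x_t^n,O_t\xi)\to0$ for every sequence that is asymptotically optimal from $s$.*

*Proof:* Using (8), choose plans $y^j$ from $s$ with $EJ(y^j)\ge v(s)-1/j$. By Proposition 1 and Fatou's lemma, the first term of $J$ has expectation at most $v(s)$. So $E\Gamma(y^j)\le1/j$. Choose a measurable $\xi^j$ attaining the infimum in $\Gamma(y^j)$ within $1/j$.

Let $(\lambda^n,x^n)$ be asymptotically optimal. By (1) and Fatou's lemma,

$$\limsup_n\sum_t\lambda_t^nE\min\big(1,\ \rho(e_t)|L(e_t)y^j_t-O_t\xi^j|\big)\le2/j.\tag{10}$$

Also $\liminf_nU_{\lambda^n}(y^j)\ge v(s)-1/j$. Lemma 7 therefore gives

$$\lim_j\limsup_n\Delta_{\lambda^n}(x^n,y^j)=0.\tag{11}$$

Let $\ell(\omega)<\infty$ be the maximum, over all faces, of $1/\rho(e)$ and the Lipschitz constant of $L(e)$. Fix $b\ge1$, and separate the dates at which $\ell(\theta^t\omega)>b$. By stationarity and (10),

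$$\limsup_n\Delta_{\lambda^n}(L(e_t)x_t^n,O_t\xi^j)\le P(\ell>b)+b\Big[\limsup_n\Delta_{\lambda^n}(x^n,y^j)+\frac2j\Big].$$

Let $j\to\infty$ and then $b\to\infty$. By (11),

$$\lim_j\limsup_n\Delta_{\lambda^n}(L(e_t)x_t^n,O_t\xi^j)=0.\tag{12}$$

Because $O_t$ is orthogonal, $\Delta_\lambda(O_t\xi^i,O_t\xi^j)=E\min(1,|\xi^i-\xi^j|)$ for every $\lambda$. So (12) shows that $(\xi^j)$ is Cauchy in probability. Its limit $\xi$ does not depend on $(\lambda^n,x^n)$, and (12) gives the conclusion. ∎

*Proof of Theorem 2:* Put $f^j_t=F_j(e_t,O_t\xi)$, and let $(\lambda^n,x^n)$ be asymptotically optimal from $s$. All limits of its occupation measures lie in $\mathcal G$. By (F2) and Lemma 6,

$$\limsup_n\sum_t\lambda^n_tE|x_t^n-F_j(e_t,L(e_t)x_t^n)|\le2^{-j}.$$

Since $F_j$ is Lipschitz, Lemma 8 yields

$$\limsup_n\Delta_{\lambda^n}(x^n,f^j)\le2^{-j}.\tag{13}$$

Applying (13) to the finite-horizon evaluations gives $\Delta(f^j,f^{j+1})<2^{1-j}$. We now paste the $f^j$ together, as in Marcinkiewicz's completeness argument [15]. Choose $0=N_0<N_1<\cdots$ so that $\Delta_N(f^j,f^{j+1})\le2^{1-j}$ for all $N\ge N_j$. Set $x_t^*=f_t^j$ for $N_{j-1}\le t<N_j$. For $t\ge N_{j-1}$,

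$$x_t^*-f_t^j=\sum_{i\ge j}\mathbf 1_{\{t\ge N_i\}}(f_t^{i+1}-f_t^i).$$

For every $N$, the $i$-th term contributes at most $2^{1-i}$ to $\Delta_N$. Hence $\Delta(x^*,f^j)\le2^{2-j}$. Together with (1) and (13), this proves (i).

Finally take finite-horizon evaluations again. Part (iii) follows from (i) and (13). Part (ii) follows from (i) and Lemma 8, on separating the dates with $\ell(\theta^t\omega)>b$ as before. ∎

*Proof of Corollary 1:* Take half of the $\eta$ in Lemma 7. For large $N$, that lemma applies to $x$ and a $1/N$-optimal plan $x^N$ for horizon $N$. Since $\Delta_N(x^N,x^*)\to0$, we get $\Delta(x,x^*)\le\varepsilon$. A long-run average optimal plan has $\liminf_NU_N=v(s)$ by Proposition 1, so it satisfies this bound for every $\varepsilon$. The last claim follows from (1) and Theorem 2(i). ∎

### 9.5. Which Turnpikes Occur

*Proof of Theorem 3:* First let $k=0$. Put $n=d+1$, $h(x)=\sum_ix_i$ and $S=\{x\in\mathbb R^n_+:h(x)\le1\}$. Identify $\mathbb R^d$ isometrically with $\{h=0\}$, and extend $R(\omega)$ to $\mathbb R^n$ so that it fixes $\mathbf 1=(1,\dots,1)$. The cone

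$$\mathcal K=\{a:|a-h(a)\mathbf 1/n|\le h(a)/n\}$$

lies in $\mathbb R^n_+$ and is invariant under $R(\omega)$. Define

$$T(\omega)=\{(x,y)\in S\times S:\ a\le x\text{ and }y\le R(\omega)a\text{ for some }a\in\mathcal K\},$$

and $u=g(x)=h(x)-|x|^2/4$. Then (A1)–(A3) hold. After rescaling coordinates we may assume $|\zeta|<1/(2n)$. Take $s=\mathbf 1/(2n)+\zeta$, which is interior to $S$ and lies in $\mathcal K$. The plan $R_ts$ is feasible.

Any plan satisfies $x_t=R(\theta^t\omega)(x_{t-1}-b)-b'$ for some $b,b'\ge0$. Here

$$|b|+|b'|\le h(b)+h(b')=h(x_{t-1})-h(x_t).$$

By induction, $|x_t-R_ts|\le h(s)-h(x_t)$. All points of $S$ have norm at most one, so

$$g(x_t)-g(R_ts)\le-[h(s)-h(x_t)]+\tfrac12|x_t-R_ts|\le-\tfrac12|x_t-R_ts|.$$

Thus $R_ts$ is the unique optimum for every $\delta\in(0,1)$.

For $k>0$, add stocks $q\in[0,1]^k$ that start at an interior point and are chosen freely each period. Use the return

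$$g(x)-\kappa\,|q-G(\theta^{-1}\omega,\,x-h(x)\mathbf 1/n)|^2,$$

rescaled into $[0,1]$. Before rescaling, its second derivative in the direction $(\dot x,\dot q)$ is at most $-(\frac12-C\kappa)|\dot x|^2-2\kappa|\dot q-D_xG\,\dot x|^2$, for a constant $C$. So it is strictly concave for small $\kappa>0$. The stated plan uniquely maximizes both terms at every date $t\ge1$. ∎

### 9.6. Applications

*Proof of Proposition 2:* The maps $\sigma(\omega)$ preserve inclusion. Hence the faces $\sigma(\omega)\cdots\sigma(\theta^{1-n}\omega)S$ decrease to a face $\Phi^*(\omega)\in\mathcal R(\omega)$. The environment $e^*(\omega)=(\omega,\Phi^*(\omega))$ satisfies $\Theta e^*(\omega)=e^*(\theta\omega)$. From an interior stock, $P(e_t=e^*(\theta^t\omega))\to1$.

Let $Q(\omega)$ be the box $[k(\omega),k'(\omega)]$. By free disposal, $Q(\theta^{-1}\omega)\times Q(\omega)\subset T(\omega)$. By induction, $Q(\omega)\subset\Phi^*(\omega)$. So the uniform distribution on this product, placed at $e^*(\omega)$, is a steady state.

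With positive probability $Q(\omega)$ has full dimension. On that event Lemma 2 gives $\{0\}\times\mathbb R^m\subset\Lambda(e^*)$, so $d(e^*)=0$. Since $d$ is invariant and the shocks are ergodic, $L(e^*)=0$ a.s. Theorem 2(ii) then forces $\xi=0$.

By Theorem 2(iii), the stocks $F_j(e^*(\omega),0)$ are Cauchy in probability. Their limit $k^*$ does not depend on $s$, and $\Delta(x_t^*,k^*(\theta^t\omega))=0$. The limit measure in (9) is therefore concentrated on $(x,y)=(k^*(\theta^{-1}\omega),k^*(\omega))$. So this program is feasible, and its expected return equals $v(s)$. ∎

*Proof of Proposition 3:* Without shocks, $\Phi_t$ is periodic from some date $t_0$, with least period $\tau$. Let $R$ be the product of the matrices $O$ around this cycle. For $0\le i<\tau$ we have $O_{t_0+n\tau+i}\xi=M_iR^n\xi'$, with $M_i$ and $\xi'$ fixed.

Each $F_j(\Phi,\cdot)$ is a uniform limit of polynomials on the ball of radius $|\xi|$. Theorem 2(iii) therefore gives the stated approximation. Here $\pm\tau\alpha_1,\dots,\pm\tau\alpha_r$ are the arguments of those eigenvalues of $R$ that are not roots of unity. The integer $q$ is $\tau$ times a common order of the remaining eigenvalues.

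Clearly $2r\le d\le m$, where $d$ is the value of $d(e)$ on the cycle. Suppose that $2r=m$. Then $d=m$, so the cycle consists of the single face $S$ and $L$ is invertible. Use $L$ as coordinates. Then $A(e)$ is the graph of $R$. The mean $(0,0)$ of $\mu^*_e$ is relatively interior to the convex hull of its support, so $(a,Ra)\in T$ for all small $a$.

No eigenvalue of $R$ is a root of unity, so $I-R$ is invertible. Take any $(x,y)\in T$ and a small $\varepsilon>0$, and put

$$a=\frac{\varepsilon}{1-\varepsilon}(I-R)^{-1}(y-x).$$

The point $(1-\varepsilon)(a,Ra)+\varepsilon(x,y)$ lies in $T$, and its two components are equal. The unit mass at this point is a steady state, so the point lies in $A(e)$ by Lemma 2. Hence $y=Rx$.

It follows that $RS\subset S$. Since $R$ preserves volume, $RS=S$. So $R$ permutes the vertices of $S$ and has finite order, a contradiction. Thus $2r\le m-1$.

If $m\le2$ then $r=0$. The approximating polynomials all have period $q$. As $\varepsilon\downarrow0$ they converge to a $q$-periodic sequence at $\Delta$-distance zero from $x^*$.

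For sharpness, apply Theorem 3 with $d=m-1$ and $k=0$. Let $R$ contain $\lfloor(m-1)/2\rfloor$ planar rotations whose angles, together with $2\pi$, are rationally independent. Let $\zeta$ have a non-zero component in each plane. For each of these angles $\beta$, the coefficient $\lim_N\frac1N\sum_{t\le N}x_t\exp(-\sqrt{-1}\,\beta t)$ is non-zero. Such coefficients are continuous under approximation in mean [2, 6]. So every $\beta$ is an integer combination of $2\pi/q,\alpha_1,\dots,\alpha_r$, which requires $r\ge\lfloor(m-1)/2\rfloor$. ∎
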